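# A Deterministic Algorithm for the COST-DISTANCE Problem without Linear Programming

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This note concerns the COST-DISTANCE problem of Meyerson, Munagala, and Plotkin [9]. An instance consists of a connected undirected graph $G=(V,E)$, a root $r$, and a set $S\subseteq V\setminus\{r\}$ of $k\ge 1$ terminals. Each edge has a cost $c(e)$ and a length $\ell(e)$, and each terminal has a weight $w(t)$. These are arbitrary non-negative rationals. One seeks a tree $T$ joining $S$ to $r$ for which $c(T)+\sum_{t\in S}w(t)d_T(t)$ is smallest, where $d_T(t)$ is the $\ell$-distance from $r$ to $t$ in $T$.

A randomized $O(\log k)$-approximation was given in [9], using the matching framework of Marathe *et al* [8]. Chekuri, Khanna, and Naor [3] obtained the same ratio deterministically. Their proof solves a flow LP, bounds a matching against it by half-integrality and dual fitting, and then applies the method of conditional probabilities. It also shows that the LP has integrality gap $O(\log k)$. The logarithmic ratio was extended to node costs in [2]. Recently Gholami and Hajiaghayi [5] extended it to arbitrary terminal pairs, again by LP rounding, and showed that the gap of the LP in [3] is $\Omega(\log k)$.

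We give a short, self-contained proof of the theorem of [3]. The algorithm needs only shortest path computations, and its analysis uses no LP and no probability. A separate short argument shows that the same algorithm recovers the $O(\log k)$ bound on the integrality gap. The price is a running time that is polynomial but of high degree.

**Pairing Costs:** As in [3], for distinct terminals $u,v$ let
$$b(u,v)=\min_{P}\ \bigl(c(P)+\min\{w(u),w(v)\}\,\ell(P)\bigr),$$
where $P$ ranges over the $u$–$v$ paths in $G$. This is the price of buying a path and sending the smaller of the two weights along it, in either direction.

The algorithm of [9] matches the terminals cheaply, gathers the weight of each pair at one of its two members, and recurses. The member is drawn with probability proportional to its weight, so every weight is preserved in expectation. We keep the pairing and the preservation of weights, both of which are due to [9]. Choosing the pairs greedily, as we do, follows the randomized algorithm of Held and Perner [7]. Our contribution is to replace the random choice by just *two* smaller instances whose weights average to the original ones. The step resembles pipage rounding [1], except that we cannot evaluate which of the two directions is better, and so we try both. For the special case $c=\ell$, Perner [10] also derandomizes by enumerating a small unbiased family of weightings, in a different and non-recursive algorithm.

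## 2 Derandomization by Branching

Merging $u$ into $v$ is harmful if $v$ is much farther from the root than $u$ in the optimal tree. The LP serves in [3] to estimate these unknown distances. We avoid estimating them. If $w(u)\le w(v)$, we move $w(u)$ units of weight from $u$ to $v$ in one instance, and the *same amount* from $v$ to $u$ in the other. The two changes cancel on average. Only the first move eliminates a terminal, so we give each instance the eliminating move on half of the pairs. Both instances then shrink by a constant factor, and we can afford to solve both.

The graph, the root, $c$ and $\ell$ never change, so we write an instance as $I=(S,w)$. Call an edge set $F$ *feasible* for $I$ if it joins every terminal to $r$, and put
$$\mathrm{val}_I(F)=c(F)+\sum_{t\in S}w(t)\,d_F(t),$$
where $d_F(t)$ is the $\ell$-distance from $r$ to $t$ in $F$. Passing to a shortest path tree of $F$ rooted at $r$ does not increase this value. It therefore suffices to find a good feasible set, and the optimum $\mathrm{OPT}(I)$ is the least value of such a set.

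**Algorithm:** If $k<8$, return the union over $t\in S$ of a shortest $r$–$t$ path with respect to $c+w(t)\ell$. Otherwise let $q=\lfloor k/8\rfloor$ and do the following.

(a) For $i=1,\dots,2q$, choose two still unpaired terminals $u_i,v_i$ with $b(u_i,v_i)$ minimum, named so that $w(u_i)\le w(v_i)$. Let $P_i$ be a path attaining $b(u_i,v_i)$, and let $\delta_i=w(u_i)$.

(b) Form two instances $I_1=(S_1,w_1)$ and $I_2=(S_2,w_2)$ from $I$ by treating pair $i$ as in the table. Unpaired terminals are left as they are.

| | $i\le q$ | $i>q$ |
|---|---|---|
| $I_1$ | move $\delta_i$ from $u_i$ to $v_i$, and drop $u_i$ | move $\delta_i$ from $v_i$ to $u_i$ |
| $I_2$ | move $\delta_i$ from $v_i$ to $u_i$ | move $\delta_i$ from $u_i$ to $v_i$, and drop $u_i$ |

(c) Solve both instances recursively, obtaining $F_1$ and $F_2$. Choose $j$ with $\mathrm{val}_{I_j}(F_j)$ minimum, and return $F=F_j\cup P_1\cup\dots\cup P_{2q}$.

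Each new instance has non-negative weights and exactly $k-q$ terminals. No $v_i$ is dropped, even if its weight becomes zero. With $w_j=0$ on the dropped terminals, we have $w_1+w_2=2w$ on $S$. Let $B=\sum_{i=1}^{2q}b(u_i,v_i)$.

**LEMMA 2.1.** *Every $A\subseteq S$ with $|A|\ge2$ contains distinct $u,v$ with $b(u,v)\le 2\,\mathrm{OPT}(I)/|A|$. Consequently $B\le \mathrm{OPT}(I)$.*

*Proof.* We use the standard tour of a doubled tree. Let $T$ be an optimal tree, list $A$ as $t_1,\dots,t_a$ in depth-first order, and put $t_{a+1}=t_1$. Let $Q_i$ be the path in $T$ from $t_i$ to $t_{i+1}$. Each edge of $T$ lies on at most two of these paths, and $\ell(Q_i)\le d_T(t_i)+d_T(t_{i+1})$. Hence
$$\sum_{i=1}^a b(t_i,t_{i+1})\le\sum_{i=1}^a\bigl(c(Q_i)+w(t_i)d_T(t_i)+w(t_{i+1})d_T(t_{i+1})\bigr)\le 2\,\mathrm{OPT}(I),$$
and the smallest term on the left gives the required pair.

Before each choice in step (a), at least $k-4q+2\ge k/2+2$ terminals are unpaired. Each chosen pair therefore costs at most $4\,\mathrm{OPT}(I)/k$, and there are $2q\le k/4$ pairs. □

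**LEMMA 2.2.** *(i) $\mathrm{OPT}(I_1)+\mathrm{OPT}(I_2)\le 2\,\mathrm{OPT}(I)$.*

*(ii) If $F_j$ is feasible for $I_j$, then $F=F_j\cup P_1\cup\dots\cup P_{2q}$ is feasible for $I$, and $\mathrm{val}_I(F)\le \mathrm{val}_{I_j}(F_j)+B$.*

*Proof.* (i) An optimal tree $T$ for $I$ is feasible for both $I_1$ and $I_2$. Since $w_1+w_2=2w$, we have $\mathrm{val}_{I_1}(T)+\mathrm{val}_{I_2}(T)=2\,\mathrm{val}_I(T)$.

(ii) A dropped terminal $u_i$ is joined by $P_i$ to $v_i\in S_j$, so $F$ is feasible for $I$. Adding edges does not increase distances, so
$$\mathrm{val}_{I_j}(F)\le \mathrm{val}_{I_j}(F_j)+\sum_i c(P_i).$$
The weights $w$ and $w_j$ differ by a transfer of $\delta_i$ within each pair $i$. Also $|d_F(u_i)-d_F(v_i)|\le \ell(P_i)$, because $P_i\subseteq F$. Thus
$$\mathrm{val}_I(F)\le \mathrm{val}_{I_j}(F)+\sum_i\delta_i\,\ell(P_i).$$
Combine the two inequalities, using $c(P_i)+\delta_i\ell(P_i)=b(u_i,v_i)$. □

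**THEOREM 2.1.** *The COST-DISTANCE problem has a deterministic polynomial time approximation algorithm with ratio $8+\log_{8/7}k=O(\log k)$.*

*Proof.* Let $h$ be the depth of the recursion, which depends only on $k$. Since $(k-q)-7\le\frac78(k-7)$, and the recursion stops once $k-7<1$, we have $h\le 1+\log_{8/7}k$. We show by induction on $h$ that the output has value at most $(7+h)\,\mathrm{OPT}(I)$.

If $h=0$, there are at most seven terminals. The path $P$ chosen for $t$ satisfies $c(P)+w(t)\ell(P)\le\mathrm{OPT}(I)$, by comparison with the $r$–$t$ path in an optimal tree. Summing over $t$ gives the claim. If $h\ge1$, the two lemmas and the induction hypothesis give
$$\mathrm{val}_I(F)\le B+\min_j \mathrm{val}_{I_j}(F_j)\le \mathrm{OPT}(I)+(6+h)\,\frac{\mathrm{OPT}(I_1)+\mathrm{OPT}(I_2)}{2}\le(7+h)\,\mathrm{OPT}(I).$$

There are fewer than $2^{h+1}=O(k^{5.2})$ calls. Each takes polynomial time, since one shortest path computation from $u$ with respect to $c+w(u)\ell$ yields $b(u,v)$ for all $v$ with $w(v)\ge w(u)$. Every weight that arises is an integer combination of the input weights and lies between zero and their sum, so all numbers have polynomial size. □

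**A Faster Variant:** One may instead stop at $k<4$, set $q=\lfloor k/4\rfloor$, and use in step (a) a minimum weight perfect matching [4] on any $4q$ terminals. The cycle $t_1,\dots,t_{4q}$ in the proof of Lemma 2.1 splits into two perfect matchings, so again $B\le\mathrm{OPT}(I)$. Now $k-3$ is multiplied by at most $3/4$ at each level. The same induction gives ratio $4+\log_{4/3}k$ with $O(k^{2.41})$ calls.

**Integrality Gap:** Theorem 2.1 is now proved, and we turn to the byproduct of [3]. Replace each edge by two opposite arcs with its cost and length, and let $\mathcal P_t$ be the set of directed $r$–$t$ paths. The relaxation of [3] is
$$\mathrm{LP}(I)=\min\ \sum_e c(e)x(e)+\sum_{t\in S}w(t)\sum_{p\in\mathcal P_t}\ell(p)f(p)$$
over $x,f\ge0$ such that, for every terminal $t$ and arc $e$,
$$\sum_{p\in\mathcal P_t}f(p)\ge1,\qquad \sum_{p\in\mathcal P_t:\,e\in p}f(p)\le x(e).$$
The next lemma replaces Lemma 2.1. Its disjoint balls come from [3], but we apply them directly to the primal solution.

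**LEMMA 2.3.** *Every $A\subseteq S$ with $|A|\ge2$ contains distinct $u,v$ with $b(u,v)\le 2\,\mathrm{LP}(I)/(|A|-1)$.*

*Proof.* Let $(x,f)$ be optimal, and let $\beta$ be the least value of $b$ on pairs from $A$. We may assume $\beta>0$. For $t\in A$, let $U_t$ be the set of vertices at distance less than $\beta/2$ from $t$ with respect to $c+w(t)\ell$. A vertex in $U_u\cap U_v$ with $u\neq v$ would give $b(u,v)<\beta$, so these balls are disjoint. Hence so are the sets $E_t$ of arcs with head in $U_t$, and at least $|A|-1$ of the balls avoid $r$.

Suppose $r\notin U_t$ and $p\in\mathcal P_t$. The part of $p$ from its last vertex outside $U_t$ to $t$ uses only arcs of $E_t$, and has length at least $\beta/2$ with respect to $c+w(t)\ell$. So $\beta/2\le c(p\cap E_t)+w(t)\ell(p)$. Multiplying by $f(p)$ and summing over $\mathcal P_t$ gives
$$\frac\beta2\le\sum_{e\in E_t}c(e)x(e)+w(t)\sum_{p\in\mathcal P_t}\ell(p)f(p).$$
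Summing over these terminals $t$ gives $(|A|-1)\beta/2\le\mathrm{LP}(I)$. □

**THEOREM 2.2.** *The algorithm (a)–(c), with greedy pairing, returns a solution of value at most $(8+\log_{8/7}k)\,\mathrm{LP}(I)$. In particular, the integrality gap of the LP is $O(\log k)$.*

*Proof.* The induction in Theorem 2.1 uses three facts about $\mathrm{OPT}$, and each holds for $\mathrm{LP}$. Let $(x,f)$ be optimal for $I$.

First, for each terminal $t$ we have $\sum_{p\in\mathcal P_t}f(p)\bigl(c(p)+w(t)\ell(p)\bigr)\le\mathrm{LP}(I)$ and $\sum_{p\in\mathcal P_t}f(p)\ge1$. So each path chosen in the base case contributes at most $\mathrm{LP}(I)$.

Second, at least $k/2+2$ terminals are unpaired before each choice in step (a). By Lemma 2.3, each of the at most $k/4$ pairs costs at most $4\,\mathrm{LP}(I)/k$, so $B\le\mathrm{LP}(I)$.

Third, $(x,f)$ restricted to the terminals of $S_j$ is feasible for $I_j$. As $w_1+w_2=2w$, the two objective values sum to $2\,\mathrm{LP}(I)$. Hence $\mathrm{LP}(I_1)+\mathrm{LP}(I_2)\le2\,\mathrm{LP}(I)$. □

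By the lower bound of [5], the order $\log k$ in Theorem 2.2 is best possible. For background on the integral problem, the known hardness of approximation is $\Omega(\log\log |V|)$, unless NP has algorithms running in time $n^{O(\log\log\log n)}$ [6].
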